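\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\Mo}{\mathsf M}
\newcommand{\Io}{\mathsf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Sharp Spatial Fluid Limits for Stochastic Networks\\ with Mobile and Immobile Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Markov population processes on a lattice of mesh $1/K$ in the unit square, with order $N$ nodes per region and absorbing or reflective boundaries. Depending on its local state, a node walks at random or stands still. Tschaikowski and Tribastone derived a reaction-diffusion PDE by letting first $N$ and then $K$ grow. We let both diverge together and find, on the lifespan of the PDE solution, the exact first-order size of the largest deviation of each nonzero mobile component from the lattice ODE. This holds at any relative speed for globally Lipschitz rates, and when $N/\log K\to\infty$ for locally Lipschitz rates. If there is such a component, Blount's condition $N/\log K\to\infty$ is therefore necessary as well as sufficient for uniform convergence. For bounded $N$ the PDE can be the wrong limit. We replace it by diffusion equations coupled to one master equation at each location. For rates with bounded rescaled differences of orders one to three, the lattice version of this system predicts spatial averages at positive times with root-mean-square error $O(1/(K\sqrt N))$, for all $K$ and $N$. This order is optimal. For fixed $N$, Lipschitz rates suffice.
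\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the accuracy of deterministic models of large networks with mobile nodes. A node has finitely many local states, interacts with the nodes in its region, and migrates at a rate that depends on its state. The rate may be zero: a user may, for instance, stop moving during a download. The resulting continuous-time Markov chain (CTMC) has two size parameters, the population scale $N$ of a region and the lattice resolution $K$.

Tschaikowski and Tribastone~\cite[Theorem 5]{TT} proved that, with absorbing boundaries, the node densities converge uniformly in probability to the solution of a system of partial differential equations (PDEs). The solution must be smooth, and the limit is iterated: first $N\to\infty$, which gives ordinary differential equations (ODEs) by Kurtz's theorem~\cite{Kurtz}, and then $K\to\infty$. With reflective boundaries they cover linear systems in an averaged norm. An iterated limit does not say how large $N$ has to be. The question matters, since the experiments in~\cite{TT} use $N\le2$ and $K$ up to $79$.

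Our first result gives the size of the error in the joint limit. Consider a mobile state whose PDE density has maximum $m>0$. Its largest deviation from the lattice ODE, over all times and regions, is asymptotic to the solution $z$ of
\begin{equation}\label{eq:z}
N m\,H(z/m)=4\log K,\qquad H(v):=(1+v)\log(1+v)-v .
\end{equation}
For globally Lipschitz rates this holds however $K$ and $N$ diverge. For locally Lipschitz rates it holds when $N/\log K\to\infty$. Only a continuous PDE solution is needed, and both kinds of boundary are allowed.

Our second result removes the requirement $N\to\infty$. Mobile populations are then locally Poisson. Immobile populations need not be, and their distribution becomes part of the macroscopic state. Under a smoothness condition on the rates, the resulting \emph{hybrid} system on the lattice predicts spatial averages to within the inverse square root of the total population scale $NK^2$, uniformly in $K$ and $N$. For fixed $N$ the condition reduces to Lipschitz continuity. This identifies the limit in the regime of the experiments in~\cite{TT}.

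\paragraph*{Paper outline} Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} defines the model. The two results are stated in Sections~\ref{sec:pde} and~\ref{sec:hyb}. Section~\ref{sec:case} treats the on/off network and Section~\ref{sec:end} concludes. Proofs are in the appendix.

\section{Related Work}\label{sec:rel}

\paragraph*{Large local populations} Arnold and Theodosopulu~\cite{AT} proved a joint limit when $N/K^2\to\infty$. Blount~\cite{B92} obtained uniform convergence for one species under $N/\log K\to\infty$. This criterion was extended to gene networks in~\cite{DN} and to an epidemic model with reflective boundaries in~\cite{NPY}, whose authors suggest that it is the weakest possible. The sufficiency statement in Theorem~\ref{th:pde} is a further extension of Blount's result. Our contribution there is the exact asymptotics, at and below the threshold as well as above it.

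\paragraph*{Small local populations} When all particles diffuse, it is classical that bounded densities lead to Poisson-averaged reaction rates~\cite{DP,B94}. Blount~\cite{B94} also treats slowly growing densities. Fluctuation theorems, which identify the order of the error, are known for particular one-species models~\cite{BDP,Kot,B94} and for exclusion dynamics~\cite{JM}. Theorem~\ref{th:hyb} allows any number of mobile and immobile states and is uniform in $N$.

\paragraph*{Immobile states} Pfaffelhuber and Popovic~\cite{PP} average over fast movement on a fixed set of compartments. The closest work on a refining lattice is by Debussche and Huguet~\cite{DH}. They couple a rare immobile species to an abundant diffusing one in dimension one. They assume $N/(K^{2\beta}\log K)\to\infty$ for some $\beta>0$, and rates that are affine in the immobile count, so that its mean satisfies a closed equation. Our hybrid limit needs neither assumption. It does not contain their theorem, which has two population scales and bilinear rates.

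\paragraph*{Techniques} We borrow the basic coupling of reaction-diffusion processes~\cite{Chen}, Cram\'er's exponential tilting~\cite{DZ}, the Bernoulli--Poisson coupling of~\cite{HL}, and the comparison of generators used in mean-field error analysis~\cite{Gast}. Proposition~\ref{pr:var} is a variance bound in the spirit of Efron and Stein~\cite{ES}, proved by semigroup interpolation~\cite{BGL}. Its constant does not depend on the migration rate.

\section{Mobile Reaction Networks}\label{sec:model}

\paragraph*{Space model} We use the framework of~\cite{TT}. Let $Q=[0,1]^2$, $K\ge2$ and $\mathcal R_K=Q\cap K^{-1}\mathbb Z^2$. The set $G$ of active regions is $\mathcal R_K$ for reflective boundaries and $\mathcal R_K\setminus\partial Q$ for absorbing ones. Functions on $G$ are extended by zero to $\mathcal R_K$. With $\mathcal N(x)$ the nearest neighbors of $x$ in $\mathcal R_K$, put
\[
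\Delta_K w(x)=K^2\sum_{y\in\mathcal N(x)}\big(w(y)-w(x)\big),\qquad x\in G.
\]
We write $|\cdot|$ for the sum of the absolute values of a vector's entries. The symbols $\ip{\cdot}{\cdot}$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to counting measure on $G$, while $\|\cdot\|_{L^2}$ is the root mean square of a random variable.

\paragraph*{Stochastic model} The vector $A(t,x)\in\NN^L$ counts the nodes of each local state in region $x$. A node in state $l$ jumps to each neighbor at rate $\mu_lK^2$ and disappears if it leaves $G$. The states in $\Mo=\{l:\mu_l>0\}$ are \emph{mobile}, and those in $\Io=\{l:\mu_l=0\}$ are \emph{immobile}. There are finitely many interactions. Interaction $j$ changes the population $n$ of region $x$ to $n+\zeta_j$ at rate $F_j(n,x)\ge0$. The rate may depend on $N$, and it vanishes if $n+\zeta_j\notin\NN^L$. Initially $A(0,x)=n^0(x):=\lfloor N\alpha^0(x)\rfloor$, where $\alpha^0:Q\to\mathbb R_+^L$ is continuous and, in the absorbing case, zero on $\partial Q$. We fix a horizon $T>0$.

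\paragraph*{Assumptions} Each result uses one of the following conditions. The constant $\Lambda$ does not depend on $N$ or $x$, and $\nabla^k$ stands for any $k$-fold forward difference in the population variables.
\begin{itemize}
\item[\textbf{(A)}] There are continuous $f_j:\mathbb R_+^L\times Q\to\mathbb R$ such that, for every $\rho$, some $\Lambda$ satisfies
\[
|f_j(a,x)-f_j(a',x)|\le\Lambda|a-a'|,\qquad |F_j(n,x)-Nf_j(n/N,x)|\le\Lambda
\]
whenever $|a|,|a'|,|n|/N\le\rho$.
\item[\textbf{(G)}] Condition (A) holds with one $\Lambda$ for all $\rho$.
\item[\textbf{(S)}] $F_j(0,x)\le\Lambda N$ and $|\nabla^kF_j|\le\Lambda N^{1-k}$ for $k=1,2,3$.
\end{itemize}
The hypotheses of~\cite{TT} imply (A). Condition (S) holds if $F_j=Nf_j(n/N,x)$ with $f_j$ continuous and its $a$-derivatives of orders one to three bounded. For a fixed $N$, it holds for all rates that are uniformly Lipschitz in $n$ and bounded at $n=0$.

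\paragraph*{Deterministic models} Put $R_l=\sum_j\zeta_{jl}F_j$ and $\mathcal L_l=\sum_j\zeta_{jl}f_j$. The lattice ODE and the PDE are
\[
\partial_ta_l=\mu_l\Delta_Ka_l+\mathcal L_l(a,x),\qquad \partial_t\alpha_l=\mu_l\Delta\alpha_l+\mathcal L_l(\alpha,x),
\]
both started from $\alpha^0$. Let $P^l_t=e^{t\mu_l\Delta_K}$. Let $S^l_t=e^{t\mu_l\Delta}$, with Dirichlet conditions in the absorbing case and Neumann conditions in the reflective case. Both are the identity for $l\in\Io$. A \emph{solution} of the PDE is a continuous $\alpha:[0,T]\times Q\to\mathbb R_+^L$ with
\[
\alpha_l(t)=S^l_t\alpha_l^0+\int_0^tS^l_{t-s}\mathcal L_l(\alpha(s),\cdot)\,ds .
\]
Nonnegativity is no restriction, for $a$ or for $\alpha$, because $\mathcal L_l\ge0$ where the $l$-th density vanishes.

\section{Sharp Reaction-Diffusion Limit}\label{sec:pde}

\paragraph*{Illustrating example} A heuristic explains~\eqref{eq:z}. Without interactions, a region of density $m$ holds roughly a Poisson number of nodes with mean $Nm$. This exceeds $N(m+z)$ with probability about $e^{-NmH(z/m)}$. There are about $K^2$ regions, and each renews its population about $K^2$ times. So the largest excess should occur where this probability is $K^{-4}$. The proof must show that interactions do not change the answer.

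\paragraph*{General result} Define
\[
E_l=\sup_{t\le T}\|A_l(t)/N-a_l(t)\|_\infty,\qquad d_K=\sup_{t\le T}\|a(t)-\alpha(t)\|_\infty .
\]
Errors are taken to be infinite if the CTMC explodes by time $T$.

\begin{theorem}[Sharp Spatial PDE Limit]\label{th:pde}
Assume (A), with either kind of boundary, and let the PDE have a solution $\alpha$ on $[0,T]$.
\begin{enumerate}
\item[(a)] There are $K_0,c,C>0$ such that, for $K\ge K_0$, the ODE solution exists on $[0,T]$ and
\[
\PP\Big\{\max_lE_l>C\sqrt{h/N}\Big\}\le Ce^{-h}\qquad\text{whenever }\log K\le h\le cN .
\]
Moreover, $d_K\to0$.
\item[(b)] Let $l\in\Mo$ and $m:=\max_{[0,T]\times Q}\alpha_l>0$, and let $z>0$ solve~\eqref{eq:z}. Let $K,N\to\infty$. If (G) holds, or if $N/\log K\to\infty$, then
\[
E_l/z\longrightarrow1\quad\text{in probability.}
\]
\item[(c)] Let $K,N\to\infty$. Then $\sup_{t\le T}\|A(t)/N-\alpha(t)\|_\infty\to0$ in probability if $N/\log K\to\infty$. The converse holds if $\alpha_l\not\equiv0$ for some $l\in\Mo$.
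\item[(d)] Under (G), $\|A(t,x)/N-a(t,x)\|_{L^2}\le C/\sqrt N$ for all $K$, $N$, $t\le T$ and $x\in G$.
\end{enumerate}
\end{theorem}

Taking $h=\sqrt N$ in (a) recovers both iterated limits of~\cite{TT}. In (b), $z$ is constant if $N/\log K$ is, and otherwise
\[
z\sim\sqrt{\frac{8m\log K}{N}}\quad(N\gg\log K),\qquad
z\sim\frac{4\log K}{N\log\big((\log K)/N\big)}\quad(N\ll\log K).
\]
One may replace $a$ by $\alpha$ in (b) whenever $d_K=o(z)$. For smooth solutions with absorbing boundaries, \cite[Theorem 4]{TT} gives $d_K=O(K^{-2})$, so $N=o(K^4\log K)$ is then enough.

Some global restriction on the rates is unavoidable for small $N$. Take one immobile state with births at rate $n^2/N$, reflective boundaries, $\alpha^0=1$ and $T=1/2$. The PDE solution is $1/(1-t)$. In each region, the first $7N$ holding times are all below $1/(28N)$ with probability at least $e^{-CN}$, and the remaining ones have total mean at most $1/7$. The regions are independent. So if $N\le c\log K$ with $c$ small, the CTMC explodes by time $T$ with probability tending to one.

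\section{Hybrid Limit for Arbitrary Populations}\label{sec:hyb}

Split a population vector as $n=(u,b)\in\NN^\Mo\times\NN^\Io$. For $U\in\mathbb R_+^\Mo$, let $\Pi_U$ have independent Poisson entries with means $U_l$, and put $\bar F_j(U,b,x)=\E F_j((\Pi_U,b),x)$.

The unknowns of the hybrid system are the mobile means $U(t,x)$ and a probability law $\nu(t,x)$ on $\NN^\Io$. They define a local law $\pi(t,x)=\mathrm{Law}(\Pi_{U(t,x)})\otimes\nu(t,x)$, and we write $\pi(t,x)g$ for the expectation of $g$ under it. The equations are
\begin{equation}\label{eq:hyb}
\begin{split}
\partial_tU_l&=\mu_l\Delta U_l+\pi(t,x)R_l(\cdot,x),\qquad l\in\Mo,\\
\partial_t\nu_b&=\sum_j\Big(\bar F_j(U,b-\zeta_j^\Io,x)\,\nu_{b-\zeta_j^\Io}-\bar F_j(U,b,x)\,\nu_b\Big),\qquad b\in\NN^\Io .
\end{split}
\end{equation}
Terms with a negative index are omitted. Initially $U$ is the mobile part of $n^0$, and $\nu$ is the point mass at its immobile part. The first line is understood in integral form, with the boundary conditions above. The second means that $\nu(\cdot,x)$ is the law of the chain with jumps $\zeta_j^\Io$ and rates $\bar F_j$. The \emph{lattice version} has $\Delta_K$ in place of $\Delta$, and we mark its solution by a superscript $K$.

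\begin{theorem}[Optimal Error for All Populations]\label{th:hyb}
Assume (S), with either kind of boundary. The lattice version of~\eqref{eq:hyb} has a unique solution with $U^K$ bounded and nonnegative. There is $C$ such that the following hold for all $K\ge2$ and $N\ge1$.
\begin{enumerate}
\item[(a)] If $t\le T$, $\|w\|_\infty\le1$, and $g:\NN^L\to\mathbb R$ satisfies $|\nabla^kg|\le N^{1-k}$ for $k=1,2,3$, then
\[
\bigg\|\frac1{NK^2}\sum_{x\in G}w(x)\Big(g(A(t,x))-\pi^K(t,x)g\Big)\bigg\|_{L^2}\le\frac{C}{\sqrt{N(1+K^2t)}} .
\]
\item[(b)] Let $\bar A(t,x)$ be the mean of $\pi^K(t,x)$. If $\|w\|_\infty+\|\Delta_Kw\|_\infty\le1$, then for every $l$
\[
\bigg\|\sup_{t\le T}\frac{|\ip{w}{A_l(t)-\bar A_l(t)}|}{NK^2}\bigg\|_{L^2}\le\frac C{K\sqrt N} .
\]
\end{enumerate}
\end{theorem}

No deterministic approximation has a better order on this class. With reflective boundaries and only arrivals, at rate $N$ per region, the total population has variance $N(K+1)^2t$.

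For fixed $N$ we obtain a limit that does not involve the lattice. Let $\varpi_K$ be the area of the set of points of $Q$ within distance $2/K$ of a discontinuity of $n^0$.

\begin{theorem}[Spatial Hybrid Limit]\label{th:cont}
Fix $N$ and either kind of boundary. Suppose that
\[
|F_j(n,x)-F_j(n',x')|\le\Lambda\big(|n-n'|+(1+|n|)|x-x'|\big).
\]
Then~\eqref{eq:hyb} has a unique solution with $U$ bounded, measurable and nonnegative. For Lipschitz $g:\NN^L\to\mathbb R$ and $w:Q\to\mathbb R$ there is $C$ such that, for all $K$ and $0<t\le T$,
\[
\bigg\|\frac1{K^2}\sum_{x\in G}w(x)g(A(t,x))-\int_Qw(x)\,\pi(t,x)g\,dx\bigg\|_{L^2}\le C\Big(\frac1{K\sqrt t}+\varpi_K\Big).
\]
\end{theorem}

The discontinuities of the integer-valued function $n^0$ form a closed set. So $\varpi_K\to0$ if this set has area zero, and $\varpi_K=O(1/K)$ if it lies on finitely many rectifiable curves.

\section{Case Study}\label{sec:case}

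\paragraph*{System description} In the on/off network of~\cite{TT}, an idle node is mobile and starts a download at rate $\lambda$. Downloading nodes are immobile. If a region has $b$ of them, downloads finish there at rate $c\min\{b,N\}$. These rates satisfy (G), so Theorem~\ref{th:pde} applies however $K$ and $N$ diverge.

\paragraph*{Results} For fixed $N$, Theorem~\ref{th:cont} gives the limit
\begin{align*}
\partial_tU&=\mu\Delta U-\lambda U+c\sum_b\min\{b,N\}\,\nu_b,\\
\partial_t\nu_b&=\lambda U(\nu_{b-1}-\nu_b)+c\min\{b+1,N\}\,\nu_{b+1}-c\min\{b,N\}\,\nu_b .
\end{align*}
Thus every point carries an $N$-server queue whose arrival rate is set by a diffusion equation. For the radial initial profile of~\cite{TT}, the discontinuities of $n^0$ lie on finitely many circles, so the error at a positive time is $O(1/K)$. The hybrid limit can differ from the PDE, in which case refining the lattice does not remove the PDE's error.

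\begin{proposition}\label{pr:gap}
Take reflective boundaries, $N=1$, and initially one downloading node and no idle node per region. Then $U(t)$ is strictly smaller than the PDE's idle density $\alpha_1(t)$ for every $t>0$.
\end{proposition}

The gap can be sizable. For $\lambda=c$ and total density one, the PDE has the homogeneous rest point $\alpha_1=1/2$. At the homogeneous rest point of the hybrid system, $\nu$ is geometric and $U+U/(1-U)=1$. This gives $U=(3-\sqrt5)/2\approx0.38$.

\section{Conclusion}\label{sec:end}

For globally Lipschitz networks with a nonzero mobile component there are three regimes. If $N\gg\log K$, the PDE describes all regions at once. If $N$ diverges more slowly, it describes each given region but not the worst one. If $N$ is fixed, it must in general give way to the hybrid system. We have not determined the exact maximal deviation of the immobile components. Nor have we treated superlinear rates at fixed $N$.

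\begin{thebibliography}{99}\small
\bibitem{TT} M. Tschaikowski, M. Tribastone, Spatial fluid limits for stochastic mobile networks, arXiv:1307.4566.
\bibitem{Kurtz} T.G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. 7 (1970).
\bibitem{AT} L. Arnold, M. Theodosopulu, Deterministic limit of the stochastic model of chemical reactions with diffusion, Adv. Appl. Probab. 12 (1980).
\bibitem{B92} D. Blount, Law of large numbers in the supremum norm for a chemical reaction with diffusion, Ann. Appl. Probab. 2 (1992).
\bibitem{DN} A. Debussche, M.J. Nguepedja Nankep, A law of large numbers in the supremum norm for a multiscale stochastic spatial gene network, arXiv:1711.06010.
\bibitem{NPY} M. N'zi, E. Pardoux, T. Yeo, A SIR model on a refining spatial grid: law of large numbers, arXiv:2007.11324.
\bibitem{DP} A. De Masi, E. Presutti, Mathematical Methods for Hydrodynamic Limits, Springer, 1991.
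\bibitem{B94} D. Blount, Density-dependent limits for a nonlinear reaction-diffusion model, Ann. Probab. 22 (1994).
\bibitem{BDP} C. Boldrighini, A. De Masi, A. Pellegrinotti, Nonequilibrium fluctuations in particle systems modelling reaction-diffusion equations, Stochastic Process. Appl. 42 (1992).
\bibitem{Kot} P. Kotelenez, Fluctuations in a nonlinear reaction-diffusion model, Ann. Appl. Probab. 2 (1992).
\bibitem{JM} M. Jara, O. Menezes, Non-equilibrium fluctuations for a reaction-diffusion model via relative entropy, arXiv:1810.03418.
\bibitem{PP} P. Pfaffelhuber, L. Popovic, Scaling limits of spatial compartment models for chemical reaction networks, arXiv:1302.0774.
\bibitem{DH} A. Debussche, B. Huguet, Law of large numbers for stochastic multiscale spatial gene networks, arXiv:2603.29446.
\bibitem{Chen} M.-F. Chen, From Markov Chains to Non-Equilibrium Particle Systems, 2nd ed., World Scientific, 2004.
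\bibitem{DZ} A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
\bibitem{HL} J.L. Hodges, L. Le Cam, The Poisson approximation to the Poisson binomial distribution, Ann. Math. Statist. 31 (1960).
\bibitem{Gast} N. Gast, Expected values estimated via mean-field approximation are $1/N$-accurate, Proc. ACM Meas. Anal. Comput. Syst. 1 (2017).
\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, Ann. Statist. 9 (1981).
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.
\bibitem{CGS} L.H.Y. Chen, L. Goldstein, Q.-M. Shao, Normal Approximation by Stein's Method, Springer, 2011.
\end{thebibliography}

\appendix
\section{Proofs}

\paragraph*{Conventions} Constants $c,C>0$ may change from line to line. They never depend on $K$, and they depend on $N$ only in the proof of Theorem~\ref{th:cont}. All times lie in $[0,T]$. Put
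\[
\eps(t)=(1+K^2t)^{-1/2},\qquad\text{so that}\qquad\int_0^T\eps(s)\,ds\le C/K\le C\eps(t).
\]
A configuration is denoted by $\eta$, and $e_{l,y}$ is one node of state $l$ at $y$. The generator is $\cA=\cA^{\rm mig}+\cA^{\rm int}$, the sum of its migration and interaction parts.

Each of (G) and (S) implies
\begin{equation}\label{eq:L}
F_j(n,x)\le C(N+|n|),\qquad|\nabla F_j|\le C .
\end{equation}
We assume~\eqref{eq:L} throughout; the case (A) is reduced to it by truncation. The total population is then dominated by a linear birth process with immigration and bounded jumps. Hence it has all moments, and Dynkin's formula applies to functions of polynomial growth. Duhamel's formula and Gronwall's lemma give $\E|A(t,x)|\le CN$.

\subsection*{Heat kernels and variances}

Assign a square cell to each region. In each coordinate, the cell of $i/K$ is $[\frac i{K+1},\frac{i+1}{K+1}]$ in the reflective case and $[\frac{i-1/2}K,\frac{i+1/2}K]\cap[0,1]$ in the absorbing case. Let $[x]$ be the region whose cell contains $x$, with ties broken arbitrarily. For $l\in\Mo$, let $p^l_t$ and $q^l_t$ be the kernels of $P^l_t$ and $S^l_t$. They are symmetric and substochastic. Let $\hat p^l_t(x,y)$ be $p^l_t([x],[y])$ divided by the cell area, or zero if one of the two regions is inactive.

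\begin{lemma}\label{le:heat}
For $l\in\Mo$ and $t>0$,
\[
\sup_x\int_Q|\hat p^l_t(x,y)-q^l_t(x,y)|\,dy\le\frac C{K\sqrt t},\qquad \max_{x\in G}\|p^l_t(\cdot,x)\|_2\le C\eps(t).
\]
\end{lemma}
\begin{proof}
Both kernels are products of one-dimensional ones, so consider one coordinate. We use the following fact~\cite[Theorem 7.1]{CGS}. A sum of independent Bernoulli variables with variance $\sigma^2$ is within $C/\sigma$, in total variation, of the normal variable with the same mean and variance rounded to the nearest integer.

The displacement of the free walk on $\mathbb Z$ is a difference of independent Poisson variables. It is therefore a limit of integer shifts of such sums, and the fact applies with $\sigma^2=2\mu_lK^2t$. Spread its law uniformly over the cells, continued along the line. The resulting density is within $C/(K\sqrt t)$ in $L^1$ of the Gaussian density with mean $x$ and variance $2\mu_lt$. Indeed, rounding, a shift of order $1/K$ and a dilation by $1+O(1/K)$ each cost at most this much.

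By the method of images, $\hat p$ and $q$ arise from these two densities by the same map
\[
\varphi\mapsto\sum_{i\in\mathbb Z}\big(\varphi(2i+\cdot)\pm\varphi(2i-\cdot)\big),
\]
with the minus sign in the absorbing case. This map is a contraction from $L^1(\mathbb R)$ to $L^1[0,1]$, which proves the first bound. The one-dimensional $q$ is at most $C/\sqrt t$, so the one-dimensional $p$ is at most $\min\{1,C/(K\sqrt t)\}$. Thus $p^l_t\le C\eps(t)^2$, and the second bound follows.
\end{proof}

Say that $\Phi$ has \emph{influences at most} $w$ if $|\Phi(\eta+e_{l,y})-\Phi(\eta)|\le w_l(y)$ for all $\eta,l,y$.

\begin{lemma}\label{le:inf}
If $\Phi$ has influences at most $w$, then $\eta\mapsto\E_\eta\Phi(A(t))$ has influences at most some $\omega(t)$ with $\|\omega(t)\|_2\le C\|w\|_2$. If $w_l(y)=\mathbf 1\{l\in\Mo,\,y=x\}$, then $\|\omega(t)\|_2\le C\eps(t)$.
\end{lemma}
\begin{proof}
Couple two copies $A,A'$. In each region and state, $\min\{A_l,A_l'\}$ nodes migrate jointly and the others alone. Each interaction fires jointly at the smaller of its two rates, and in one copy at their difference. By~\eqref{eq:L}, the drift of $D_l=|A_l-A_l'|$ is at most
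\[
(\mathcal BD)_l:=\mu_l\Delta_KD_l+C\sum_iD_i .
\]
The matrix $\mathcal B$ is symmetric with nonnegative off-diagonal entries. So $\E D(t)\le e^{t\mathcal B}D(0)$, and we may take $\omega(t)=e^{t\mathcal B}w$. Duhamel's formula gives
\[
\|\omega(t)\|_2\le\sum_l\|P^l_tw_l\|_2+C\int_0^t\|\omega(s)\|_2\,ds .
\]
Both claims follow from Gronwall's lemma, the second with Lemma~\ref{le:heat}.
\end{proof}

\begin{proposition}\label{pr:var}
If $\Phi$ has influences at most $w$, then $\operatorname{Var}\Phi(A(t))\le CN\|w\|_2^2$.
\end{proposition}
\begin{proof}
Let $V(s,\eta)=\E_\eta\Phi(A(t-s))$ and $\omega=\omega(t-s)$, so that $(\partial_s+\cA)V=0$. For either part of the generator, let $\Gamma V$ be the sum over its transitions of the rate times the squared increment of $V$. Then
\[
\operatorname{Var}\Phi(A(t))=\E\int_0^t(\Gamma^{\rm mig}V+\Gamma^{\rm int}V)(s,A(s))\,ds .
\]
Put $Z=\sum_y(N+|\eta(y)|)|\omega(y)|^2$. Along the process $\E Z\le CN\|w\|_2^2$, and $\Gamma^{\rm int}V\le CZ$.

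To control the migration term, let $W_{l,y}(\eta)=V(\eta)-V(\eta-e_{l,y})$ if $\eta_l(y)\ge1$, and $W_{l,y}(\eta)=0$ otherwise. Set $\mathcal H=\sum_{l,y}\eta_l(y)W_{l,y}^2$, so that $0\le\mathcal H\le Z$. By Dynkin's formula it suffices to show
\begin{equation}\label{eq:H}
(\partial_s+\cA)\mathcal H\ge\Gamma^{\rm mig}V-CZ .
\end{equation}
Label the nodes. Then $\mathcal H=\sum_iW_i^2$, where $W_i=V(\eta)-V(\eta\setminus i)$, and $W_i=0$ once $i$ is absorbed. When node $i$ itself jumps, $W_i$ and $V$ have the same increment. Keeping only these jumps in $\Gamma^{\rm mig}W_i$, we obtain
\[
(\partial_s+\cA^{\rm mig})\mathcal H\ge\Gamma^{\rm mig}V-2\sum_{l,y}\eta_l(y)W_{l,y}\big(\cA^{\rm int}V(\eta)-\cA^{\rm int}V(\eta-e_{l,y})\big).
\]
Now add $\cA^{\rm int}\mathcal H$. Fix $(l,y)$ and write $e=e_{l,y}$, $W=W_{l,y}$. Fix an interaction $\eta\to\eta'$ in a region $x$, with rate $F$ at $\eta$ and $F^-$ at $\eta-e$. Omitting terms with zero rate, its contribution is
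\[
F\big(\eta_l'(y)W(\eta')^2-\eta_l(y)W(\eta)^2\big)-2\eta_l(y)W(\eta)J,
\]
where
\[
J=F\big(V(\eta')-V(\eta)\big)-F^-\big(V(\eta'-e)-V(\eta-e)\big).
\]
The contribution is nonnegative if $\eta_l(y)=0$, so let $\eta_l(y)\ge1$.

If $x\ne y$, then $F^-=F$ and $\eta'_l(y)=\eta_l(y)$. The contribution equals $F\eta_l(y)(W(\eta')-W(\eta))^2\ge0$.

If $x=y$, then $|F-F^-|\le C$ and $|\eta_l'(y)-\eta_l(y)|\le C$. Hence $J=F(W(\eta')-W(\eta))+O(|\omega(y)|)$. This also holds when one rate vanishes, because both are then bounded. So the contribution is the same square, up to an error $O((F+\eta_l(y))|\omega(y)|^2)$. Summation gives~\eqref{eq:H}.
\end{proof}

In particular, $\operatorname{Var}A_l(t,x)\le CN$ and $\|A(t,x)\|_{L^2}\le CN$.

\subsection*{Proof of Theorem~\ref{th:pde}}

We assume (G) until Step 7. Write $\ell=\log K$. The abbreviation w.h.p.\ means with probability tending to one.

\paragraph*{Step 1: Discretization and part (d)} Let $l\in\Mo$. By Lemma~\ref{le:heat}, for continuous $\varphi$,
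\[
\|P^l_t\varphi-S^l_t\varphi\|_\infty\le\frac{C\sup|\varphi|}{K\sqrt t}+\sup_{|x-y|\le2/K}|\varphi(x)-\varphi(y)| .
\]
Approximate $\alpha_l^0$ uniformly by a smooth $\varphi$ supported in the interior of $Q$ in the absorbing case, or by a cosine polynomial $\varphi$ in the reflective case. Then $\Delta_K\varphi$ is bounded uniformly in $K$. Hence $P^l_t\alpha_l^0$ and $S^l_t\alpha^0_l$ tend to $\alpha^0_l$ as $t\to0$, uniformly in $K$ and $x$. It follows that $\sup_t\|(P^l_t-S^l_t)\alpha^0_l\|_\infty\to0$. Subtracting the integral equations and using the uniform continuity of $\mathcal L(\alpha,\cdot)$, we get
\[
\|a(t)-\alpha(t)\|_\infty\le o(1)+C\int_0^t\|a(s)-\alpha(s)\|_\infty\,ds .
\]
Thus $d_K\to0$.

For every $l$, define $B_l(t)=P^l_tA_l(0)+\int_0^tP^l_{t-s}R_l(A(s),\cdot)\,ds$. By (G),
\begin{equation}\label{eq:B}
|B_l(t)-Na_l(t)|\le C+C\int_0^tP^l_{t-s}|A(s)-Na(s)|\,ds .
\end{equation}
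We have $\E A=\E B$ and $\operatorname{Var}A_l(t,x)\le CN$. Taking expectations in~\eqref{eq:B} and applying Gronwall's lemma gives $|\E A-Na|\le C\sqrt N$. This proves (d).

\paragraph*{Step 2: An exponential martingale} Fix $l$, times $s_0<t$, a set $S$ of one or two regions, and $v\ge-1/2$. Put $k_s=P^l_{t-s}\mathbf 1_S$, so that $0\le k_s\le1$ and $\sum_yk_s(y)\le2$. For $s_0\le s\le t$ define
\begin{align*}
\log\cE_s(v)={}&\ip{A_l(s)}{\log(1+vk_s)}-\ip{A_l(s_0)}{\log(1+vk_{s_0})}\\
&-\int_{s_0}^s\sum_{y,j}F_j(A(r,y),y)\big((1+vk_r(y))^{\zeta_{jl}}-1\big)\,dr .
\end{align*}
Since $\partial_sk_s=-\mu_l\Delta_Kk_s$, the operator $\partial_s+\cA^{\rm mig}$ annihilates $\prod_y(1+vk_s(y))^{\eta_l(y)}$. The integral compensates the interactions. So $\cE(v)$, stopped when the configuration leaves a bounded set, is a martingale with initial value one.

\paragraph*{Step 3: A tail bound} We show that, for $h\ge\ell$,
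\begin{equation}\label{eq:tail}
\PP\Big\{\sup_t\|A(t)-Na(t)\|_\infty>C\sqrt{h(N+h)}\Big\}\le Ce^{-h}.
\end{equation}
Let $\rho=\rho_0(N+h)$ with $\rho_0\ge1$ large, and stop when $\|A\|_\infty>\rho$. In this step the constants are independent of $\rho_0$ until it is fixed. Take $s_0=0$, $S=\{x\}$ and $v=\pm\frac12\sqrt{h/\rho}$. Before the stopping time, Taylor's formula gives
\[
\log\cE_s(v)=v\,P^l_{t-s}(A_l(s)-B_l(s))(x)+O(v^2\rho).
\]
Let $t$ range over a grid of mesh $c/K^2$, with $c$ so small that $P^l_u-I$ has norm at most $1/2$ for $\|\cdot\|_\infty$ when $u\le c/K^2$. There are $O(K^4)$ martingales in all. By Doob's inequality, all satisfy $\log\cE_s\le5h$ outside an event of probability $Ce^{-h}$.

Given $s$, choose the next grid point $t$ and invert $P^l_{t-s}$. This yields $\|A(s)-B(s)\|_\infty\le C\sqrt{h\rho}$. By~\eqref{eq:B} and Gronwall's lemma, the same bound holds for $A-Na$. Hence $\|A\|_\infty\le C\sqrt{\rho_0}\,(N+h)$ before the stopping time. Jumps are bounded, so for $\rho_0$ large the process is not stopped by time $T$. This proves~\eqref{eq:tail}, and with it (a).

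\paragraph*{Step 4: Preparation for (b)} Fix $l\in\Mo$ with $m>0$, and let $K,N\to\infty$. Put
\[
v_*=z/m,\quad\theta_*=\log(1+v_*),\quad\Theta=\frac{Nv_*^2}{1+v_*},\quad\gamma=\min\{N,\ell\}^{1/4},\quad M=e^{\sqrt\ell},\quad\sigma=\sqrt N\,\ell^4 .
\]
For $v\ge0$ we have $\frac{v^2}{2+v}\le\frac12v\log(1+v)\le H(v)\le\min\{\frac{v^2}2,v\log(1+v)\}$. Consequently
\begin{equation}\label{eq:par}
\begin{gathered}
c\sqrt\ell\le\sqrt Nv_*\le C\ell,\qquad4\ell\le Nm\theta_*v_*\le8\ell,\\
\Theta\to\infty,\qquad\Theta=O(\ell),\qquad v_*\gamma\sqrt N=o(\Theta).
\end{gathered}
\end{equation}
For the last relation, note that the ratio is $\gamma/(\sqrt Nv_*)+\gamma/\sqrt N$.

Let $\tau$ be the first time at which $\|A-Na\|_\infty>\sigma$. By~\eqref{eq:tail}, $\PP\{\tau\le T\}\le Ce^{-\ell^3}$. From now on all martingales are stopped at $\tau$. Before $\tau$, local populations and interaction rates are at most $CN\ell^4$. Also $\int\|k_r\|_2^2\,dr\le C\ell/K^2$. So for $v\ge-1/2$, $|v|\le\ell^3/\sqrt N$ and $s\le t\wedge\tau$,
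\begin{equation}\label{eq:exp}
\begin{split}
\log\cE_s(v)={}&\ip{A_l(s)}{\log(1+vk_s)}-\ip{A_l(s_0)}{\log(1+vk_{s_0})}\\
&-v\int_{s_0}^s\ip{k_r}{R_l(A(r),\cdot)}\,dr+O(\ell^C/K^2).
\end{split}
\end{equation}

Next we claim that w.h.p.
\begin{equation}\label{eq:drift}
\sup_t\|B_l(t)-Na_l(t)\|_\infty\le\gamma\sqrt N .
\end{equation}
Let $\xi(s)^2=(NK^2)^{-1}\sum_y\min\{|A(s,y)-Na(s,y)|,\sigma\}^2$. Its mean is bounded by (d). Its influences are at most $2\sigma/(NK^2)$, so its variance is at most $C\ell^8/K^2$ by Proposition~\ref{pr:var}. Thus $\E\xi(s)^4\le C$. On $\{\tau>T\}$, inequality~\eqref{eq:B}, Lemma~\ref{le:heat} and H\"older's inequality give
\[
\|B_l(t)-Na_l(t)\|_\infty\le C+C\sqrt N\int_0^t\frac{\xi(s)}{\sqrt{t-s}}\,ds\le C+C\sqrt N\Big(\int_0^T\xi(s)^4ds\Big)^{1/4}.
\]
Since $\gamma\to\infty$, Markov's inequality proves~\eqref{eq:drift}.

\paragraph*{Step 5: The upper bound} Take $s_0=0$, $S=\{x\}$, and $t$ in a grid of mesh $1/(MK^2)$. Take $v=e^\theta-1$ with $\theta=\theta_*$, and also with $\theta=-\theta_*$ if $v_*<1$. In both cases $|v|\le v_*$ and $0\le v-\theta\le v_*-\theta_*\le\theta_*v_*$. There are $K^{4+o(1)}$ martingales, so w.h.p.\ all satisfy $\log\cE_s\le4\ell+o(\ell)$ for all $s$.

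For $0\le k\le1$ we have $\theta k\le\log(1+vk)\le vk$. By~\eqref{eq:par}--\eqref{eq:drift} and $0\le a_l\le m+d_K$, w.h.p.
\begin{align*}
\log\cE_s(v)&\ge\theta P^l_{t-s}A_l(s)(x)-vP^l_{t-s}B_l(s)(x)-o(1)\\
&\ge\theta P^l_{t-s}(A_l(s)-Na_l(s))(x)-Nm(v_*-\theta_*)-o(\ell).
\end{align*}
By~\eqref{eq:z}, $4\ell+Nm(v_*-\theta_*)=\theta_*Nz$, and this is at least $4\ell$. Therefore
\[
(\operatorname{sign}\theta)\,P^l_{t-s}(A_l(s)-Na_l(s))(x)\le(1+o(1))Nz .
\]
If $t$ is the grid point following $s$, removing $P^l_{t-s}$ costs $O(\sigma/M)=o(Nz)$. When $v_*\ge1$, negative deviations are bounded directly by $Na_l\le(1+o(1))Nz$. Hence $E_l\le(1+o(1))z$ w.h.p.

\paragraph*{Step 6: The lower bound} Fix $0<\delta\le1/50$. Choose a box of side $1/\ell$ in $[0,T]\times Q$ that contains a maximizer of $\alpha_l$. On it $a_l=m+o(1)$ uniformly. The box contains $K^{2-o(1)}$ regions and $K^{2-o(1)}$ consecutive time intervals $[s_0,t]$ of length $M/K^2$.

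Given such an interval, call a region $x$ of the box \emph{good} if
\[
|P^l_{t-s_0}(A_l(s_0)-Na_l(s_0))(x)|\le\gamma\sqrt N .
\]
Write $\PP_0,\E_0$ for conditioning on the past up to $s_0$. Call the interval \emph{good} if at least half the regions of the box are good and $\PP_0\{\tau\le T\}\le e^{-\ell^3/2}$. Both properties are determined at time $s_0$. By (d) and Markov's inequality, each interval is good with probability $1-o(1)$, uniformly. So w.h.p.\ at least half the intervals are good.

Fix a good interval, and let $S$ consist of good regions. For $s\le t\wedge\tau$,
\[
\lambda_s:=\ip{k_{s_0}}{A_l(s_0)}+\int_{s_0}^s\ip{k_r}{R_l(A(r),\cdot)}\,dr=N\ip{k_s}{a_l(s)}+O(\gamma\sqrt N),
\]
because replacing $R_l(A)$ by $N\mathcal L_l(a)$ costs $O(\sigma M/K^2)$. Since $\|k_{s_0}\|_2^2\le C/M$, formula~\eqref{eq:exp} becomes
\begin{equation}\label{eq:short}
\log\cE_s(v)=\ip{A_l(s)}{\log(1+vk_s)}-v\lambda_s+o(1),\qquad0\le v\le\ell^3/\sqrt N .
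\end{equation}
In particular, on $\{\tau>t\}$ and for $0\le v\le v_*$,
\begin{equation}\label{eq:end}
\log\cE_t(v)=\sum_{x\in S}\big(A_l(t,x)\log(1+v)-vNa_l(t,x)\big)+o(\Theta).
\end{equation}
All these error bounds are deterministic and uniform.

Put $v_0=(1-2\delta)v_*$ and $v_\pm=v_0\pm\delta v_*$, and consider the events
\[
\mathcal D_x=\Big\{\tau>t,\ \ 1+v_-\le\frac{A_l(t,x)}{Na_l(t,x)}\le1+v_+\Big\}.
\]
Take $S=\{x\}$. We show that the mean of $\cE(v_0)$ is carried by $\mathcal D_x$.

First let $v'=2v_0+v_0^2$, so that $(1+v_0k)^2\le1+v'k$ for $0\le k\le1$. By~\eqref{eq:par}, $v'\le\ell^3/\sqrt N$ and $v_0^2\lambda_s\le C\ell^2$. So~\eqref{eq:short} gives $\cE(v_0)^2\le e^{C\ell^2}\cE(v')$. By the Cauchy--Schwarz inequality,
\[
\E_0[\cE_{t\wedge\tau}(v_0);\tau\le t]\le e^{C\ell^2-\ell^3/4}=o(1).
\]
Next suppose that $\tau>t$ and that the ratio in $\mathcal D_x$ exceeds $1+v_+$ or falls below $1+v_-$. With the corresponding sign, \eqref{eq:end} yields
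\[
\log\frac{\cE_t(v_0)}{\cE_t(v_\pm)}\le-Na_l(t,x)\Big((1+v_\pm)\log\frac{1+v_\pm}{1+v_0}-(v_\pm-v_0)\Big)+o(\Theta).
\]
By Taylor's formula the bracket is at least $(\delta v_*)^2/(2+2v_*)$. The right side is thus at most $-c\delta^2\Theta$, which tends to $-\infty$. As $\cE(v_\pm)$ have mean one, we conclude that $\E_0[\cE_t(v_0);\mathcal D_x]=1-o(1)$.

The function $v\mapsto(1+v_+)\log(1+v)-v$ has maximum $H(v_+)$, and $H(v_+)\le(1-\delta)H(v_*)$ by convexity. So on $\mathcal D_x$, \eqref{eq:end} gives $\log\cE_t(v_0)\le4(1-\delta)\ell+o(\ell)$. Hence
\[
\PP_0(\mathcal D_x)\ge K^{-4+4\delta-o(1)}.
\]
Now take $S=\{x,y\}$ with $x\ne y$ both good. Since $H''$ decreases, $H(v_-)\ge(1-3\delta)^2H(v_*)$. On $\mathcal D_x\cap\mathcal D_y$ we therefore have
\[
\log\cE_t(v_-)\ge8(1-3\delta)^2\ell-o(\ell)\ge7\ell ,
\]
and so $\PP_0(\mathcal D_x\cap\mathcal D_y)\le K^{-7}$. By Bonferroni's inequality, some $\mathcal D_x$ occurs with conditional probability at least
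\[
K^{-2+4\delta-o(1)}-CK^{-3}\ge K^{-2+3\delta}.
\]
Condition successively at the starts of the good intervals. The probability that there are at least $K^{2-\delta}$ of them and no $\mathcal D_x$ occurs in any is at most $\exp(-K^{2\delta})$. Thus w.h.p.\ $E_l\ge(1-3\delta-o(1))z$. As $\delta$ is arbitrarily small, (b) follows.

\paragraph*{Step 7: Localization and part (c)} Assume only (A). Let $\chi$ be a compactly supported Lipschitz function with values in $[0,1]$ that equals one where $|a|\le\max|\alpha|+1$. The rates $\chi(n/N)F_j(n,x)$ satisfy (G), and $\alpha$ solves their PDE. Their ODE solution solves the original ODE once $d_K<1/2$. The two CTMCs can be coupled to agree until $\|A/N-\alpha\|_\infty$ exceeds one. This transfers (a), with $c$ small. It also transfers (b) when $N/\log K\to\infty$, and gives sufficiency in (c).

For necessity, suppose that $N/\log K$ is bounded along a subsequence. Then $z$ is bounded below along it. By (b), for some $c\in(0,1)$ the truncated chain w.h.p.\ deviates from $\alpha$ by more than $c$. By the coupling, so does the original chain. \qed

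\subsection*{Proof of Theorem~\ref{th:hyb}}

\paragraph*{Well-posedness} A rate with $\zeta_{jl}<0$ vanishes at $n_l=0$. By~\eqref{eq:L}, there is therefore a constant $\kappa$ with $\tilde R_l(n,x):=R_l(n,x)+\kappa n_l\ge0$. On the lattice, the first line of~\eqref{eq:hyb} is equivalent to
\begin{equation}\label{eq:mild}
U_l(t)=e^{-\kappa t}P^l_tU_l(0)+\int_0^te^{-\kappa(t-s)}P^l_{t-s}\big(\pi(s)\tilde R_l\big)\,ds .
\end{equation}
Poisson variables can be coupled so that $\E|\Pi_U-\Pi_{U'}|=|U-U'|$. Hence $\bar F_j$ is Lipschitz in $(U,b)$. Each bounded nonnegative input $U$ thus determines a nonexplosive chain with law $\nu$. Let $\mathsf W$ be the Wasserstein distance of order one. For two inputs, and initial states $b_0,b_0'$, the coupling of Lemma~\ref{le:inf} gives
\begin{equation}\label{eq:W}
\mathsf W(\nu(t),\nu'(t))\le C|b_0-b_0'|+C\int_0^t|U(s)-U'(s)|\,ds .
\end{equation}
So the right side of~\eqref{eq:mild} maps bounded nonnegative functions to such functions, and some iterate of this map is a contraction. This proves existence and uniqueness. The same argument works with $S^l_t$ in place of $P^l_t$ when the rates are measurable in $x$.

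For the rest of this proof we drop the superscript $K$ and write $A=(X,Y)$ for the mobile and immobile parts. Define
\[
\beta(t)=\max_{l,y}|\E R_l(A(t,y),y)-\pi(t,y)R_l(\cdot,y)|,\qquad I(t)=\int_0^t\beta(s)\,ds .
\]
Duhamel's formula gives $|\E X_l(t,y)-U_l(t,y)|\le I(t)$. Let $\mathcal G$ be the set of $g:\NN^\Mo\to\mathbb R$ with $|\nabla g|\le1$ and $|\nabla^2g|\le1/N$. For $s\le t$ put
\[
D_{s,t,x}(\eta)=\sup_{g\in\mathcal G}\big|\E[g(X(t,x))\mid A(s)=\eta]-\E g(\Pi_{U(t,x)})\big| .
\]
The first lemma says that the mobile population is nearly Poisson, even given the recent past.

\begin{lemma}\label{le:loc}
$\|D_{s,t,x}(A(s))\|_{L^2}\le C\sqrt N\,\eps(t-s)+CI(t)$.
\end{lemma}
\begin{proof}
Consider a reference process in which mobile nodes migrate as before, die independently at rate $\kappa$, and arrive in state $l$ at $y$ at rate $\pi(r,y)\tilde R_l$. Put $k^l_r(y)=e^{-\kappa(t-r)}p^l_{t-r}(y,x)$. Start this process from $\eta$ at time $r$, and let $Z$ be its population at $(t,x)$. The entries $Z_l$ are independent. Each is a sum of independent variables: one Bernoulli variable with mean $k^l_r(y)$ for every node of state $l$ at $y$, and one Poisson variable with mean $\int_r^t\ip{k^l_{r'}}{\pi(r')\tilde R_l}\,dr'$.

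For $g\in\mathcal G$ let $V(r,\eta)=\E g(Z)$ and $V_l(r,\eta)=\E\nabla_lg(Z)$, so that $|V_l|\le1$. Adding $e_{l,y}$ changes $V$ by exactly $k^l_r(y)V_l$, and each $V_i$ by at most $k^l_r(y)/N$. So interaction $j$ at $y$ changes $V$ by
\[
\sum_{l\in\Mo}\zeta_{jl}k^l_r(y)V_l+O(|k_r(y)|^2/N).
\]
The function $V$ solves the backward equation of the reference process. Subtracting the two generators, we find $|(\partial_r+\cA)V|\le\Xi_r$, where
\[
\Xi_r(\eta)=\sum_{l\in\Mo}\big|\ip{k^l_r}{\tilde R_l(\eta,\cdot)-\pi(r)\tilde R_l}\big|+C\sum_y\Big(1+\frac{|\eta(y)|}N\Big)|k_r(y)|^2 .
\]
This bound does not depend on $g$. At $\eta=A(r)$, each inner product has mean at most $\beta(r)+\kappa I(r)$ in absolute value. Its standard deviation is at most $C\sqrt N\eps(t-r)$, by Proposition~\ref{pr:var} and Lemma~\ref{le:heat}. The last sum has $L^2$ norm at most $C\eps(t-r)^2$. By Dynkin's formula,
\[
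\sup_{g\in\mathcal G}\big|\E[g(X(t,x))\mid A(s)]-V(s,A(s))\big|\le\E\Big[\int_s^t\Xi_r(A(r))\,dr\,\Big|\,A(s)\Big],
\]
and the right side has $L^2$ norm at most $C\sqrt N/K+CI(t)$.

It remains to compare $Z$, for $r=s$, with $\Pi_{U(t,x)}$. Couple a Bernoulli and a Poisson variable of mean $k$ so that the former is one whenever the latter is positive. Their difference has mean zero and variance $k^2$. Do this independently for all nodes. By~\eqref{eq:mild}, $Z_l$ is then replaced by a Poisson variable with mean $U_l(t,x)+\ip{k^l_s}{\eta_l-U_l(s)}$. Hence
\[
|V(s,\eta)-\E g(\Pi_{U(t,x)})|\le\sum_{l\in\Mo}\Big(\ip{\eta_l}{(k^l_s)^2}^{1/2}+|\ip{k^l_s}{\eta_l-U_l(s)}|\Big).
\]
At $\eta=A(s)$, Proposition~\ref{pr:var} bounds the $L^2$ norm of the right side by $C\sqrt N\eps(t-s)+CI(s)$.
\end{proof}

The second lemma separates the mobile and immobile populations of a region.

\begin{lemma}\label{le:dec}
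Let $\psi(u,b)$ satisfy $\psi(\cdot,b)\in\mathcal G$ and $N\nabla_i\psi(\cdot,b)\in\mathcal G$ for all $b$ and $i\in\Io$. Put $\psi^\circ(u,b)=\psi(u,b)-\E\psi(\Pi_{U(t,x)},b)$. Then
\[
|\E\psi^\circ(A(t,x))|\le C\sqrt N\,\eps(t)+CI(t).
\]
\end{lemma}
\begin{proof}
Suppress $x$, and telescope over the times $s\le t$ of the interactions in region $x$:
\[
\psi^\circ(X(t),Y(t))=\psi^\circ(X(t),Y(0))+\sum_s\big(\psi^\circ(X(t),Y(s))-\psi^\circ(X(t),Y(s-))\big).
\]
The first term has mean at most $D_{0,t,x}(A(0))$ in absolute value. Each summand is a function of $X(t)$ that is known at time $s$, belongs to $(C/N)\mathcal G$, and has mean zero at $\Pi_{U(t,x)}$. By the strong Markov property, its conditional mean is at most $(C/N)D_{s,t,x}(A(s))$ in absolute value. The sum is absolutely integrable, since $X(t)$ and the number of summands are square integrable.

By Lemma~\ref{le:inf}, one interaction changes $D_{s,t,x}$ by at most $C\eps(t-s)$. Passing to the compensator, the mean of the sum is bounded in absolute value by
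\[
\frac CN\int_0^t\E\Big[(N+|A(s,x)|)\big(D_{s,t,x}(A(s))+\eps(t-s)\big)\Big]ds .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{le:loc} bound this by $C\sqrt N/K+CI(t)$.
\end{proof}

\begin{lemma}\label{le:smooth}
Let $\bar Y$ be the chain with law $\nu(\cdot,x)$. If $|\nabla\varphi|\le1$ and $|\nabla^2\varphi|\le1/N$, then $\varphi_s(b)=\E[\varphi(\bar Y(t))\mid\bar Y(s)=b]$ satisfies $|\nabla\varphi_s|\le C$ and $|\nabla^2\varphi_s|\le C/N$ for $s\le t$.
\end{lemma}
\begin{proof}
The first bound follows as in~\eqref{eq:W}. For the second, let $e,e'$ be unit vectors. Start copies $b^1,b^2,b^3,b^4$ from $b$, $b+e+e'$, $b+e$ and $b+e'$. Let $\varrho$ be their diameter and $\Sigma=b^1+b^2-b^3-b^4$. Discrete Taylor expansion at $b^1$ gives
\begin{equation}\label{eq:four}
|\varphi(b^1)+\varphi(b^2)-\varphi(b^3)-\varphi(b^4)|\le C(|\Sigma|+\varrho^2/N).
\end{equation}
By (S), the same holds for each $\bar F_j$.

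Couple the copies as follows. For each $j$, all four jump at the smallest of their four rates. Assign the remaining rates to joint jumps of one copy from $\{1,2\}$ and one from $\{3,4\}$, until one group has no rate left. Assign what is left to single jumps.

The diameter then changes by bounded amounts at rate at most $C\varrho$, so $\E\varrho^2\le C$. Only single jumps change $\Sigma$. For each $j$, their total rate is the left side of~\eqref{eq:four} with $\bar F_j$ in place of $\varphi$. Since $\Sigma$ starts at zero, Gronwall's lemma gives $\E|\Sigma|\le C/N$. Now take expectations in~\eqref{eq:four} at time $t$.
\end{proof}

\paragraph*{Part (a)} Let $e(t)$ be the supremum of $|\E g(A(t,x))-\pi(t,x)g|$ over $x$ and over the functions $g$ in the theorem. For given $K$ and $N$ it is bounded on $[0,T]$, and $\beta\le Ce$ by (S). Fix $g$ and put $\varphi(b)=\E g(\Pi_{U(t,x)},b)$. Lemma~\ref{le:dec} with $\psi=g$ gives
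\[
|\E g(A(t,x))-\E\varphi(Y(t,x))|\le C\sqrt N\eps(t)+CI(t).
\]
Take $\varphi_s$ from Lemma~\ref{le:smooth}, and define
\[
\psi_s(u,b)=\sum_jF_j((u,b),x)\big(\varphi_s(b^{(j)}+\zeta_j^\Io)-\varphi_s(b^{(j)})\big),
\]
where $b^{(j)}$ is the entrywise maximum of $b$ and $-\zeta_j^\Io$. Note that $b^{(j)}=b$ whenever $F_j\ne0$. The brackets are bounded by $C$, and their first differences by $C/N$. By (S) and the product rule, $\psi_s/C$ satisfies the hypothesis of Lemma~\ref{le:dec}.

The backward equation reads $\partial_s\varphi_s(b)=-\E\psi_s(\Pi_{U(s,x)},b)$, and $\varphi_0(Y(0,x))=\pi(t,x)g$. Dynkin's formula and Lemma~\ref{le:dec}, applied at time $s$, therefore give
\[
|\E\varphi(Y(t,x))-\pi(t,x)g|=\Big|\int_0^t\E\psi_s^\circ(A(s,x))\,ds\Big|\le C\sqrt N/K+CI(t).
\]
Altogether $e(t)\le C\sqrt N\eps(t)+C\int_0^te(s)\,ds$. Gronwall's lemma yields $e(t)\le C\sqrt N\eps(t)$.

So the normalized sum in (a) has mean at most $C\eps(t)/\sqrt N$ in absolute value. By Proposition~\ref{pr:var}, its standard deviation is at most $C/(K\sqrt N)$. This proves (a).

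\paragraph*{Part (b)} For mobile and immobile $l$ alike, $\partial_t\bar A_l=\mu_l\Delta_K\bar A_l+\pi R_l$. Hence
\[
\ip{w}{A_l(t)-\bar A_l(t)}=\int_0^t\Big(\mu_l\ip{\Delta_Kw}{A_l-\bar A_l}+\ip{w}{R_l(A,\cdot)-\pi R_l}\Big)ds+\mathcal M_t
\]
with a martingale $\mathcal M$. By (a), the integrand has $L^2$ norm at most $CK^2\sqrt N\eps(s)$, which integrates to at most $CK\sqrt N$. Summing rates times squared jumps gives
\[
\E\mathcal M_T^2\le CN\big(\ip{w}{-\Delta_Kw}+\|w\|_2^2\big)\le CNK^2 .
\]
Doob's inequality completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:cont}}

Since $N$ is fixed, (S) holds, and a multiple of $g$ is admissible in Theorem~\ref{th:hyb}(a). Well-posedness was shown above. Gronwall's lemma bounds the means of $\pi$ and $\pi^K$ uniformly in $K$. It remains to compare these two laws. Let $Q_K$ be the union of the active cells, whose complement in $Q$ has area $O(1/K)$. Put
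\[
J(t)=\int_{Q_K}\Big(|U^K(t,[x])-U(t,x)|+\mathsf W\big(\nu^K(t,[x]),\nu(t,x)\big)\Big)dx .
\]
If $n^0([x])\ne n^0(x)$, the segment between the two points contains a discontinuity. So the initial data differ by at most $C\varpi_K$ in $L^1$.

For $\varphi$ on $G$, let $\hat\varphi(x)=\varphi([x])$. By Lemma~\ref{le:heat}, for $l\in\Mo$ and bounded measurable $\psi$,
\[
\big\|\widehat{P^l_t\varphi}-S^l_t\psi\big\|_{L^1(Q)}\le\|\hat\varphi-\psi\|_{L^1(Q)}+\frac{C\sup|\psi|}{K\sqrt t}.
\]
Apply this to each term of~\eqref{eq:mild}. The two source terms differ by at most $C(J(s)+1/K)$ in $L^1$. For the immobile laws use~\eqref{eq:W}, which gains a term $C/K$ because the rates are evaluated at $[x]$ and at $x$. We obtain
\[
J(t)\le C\Big(\varpi_K+\frac1{K\sqrt t}\Big)+C\int_0^tJ(s)\,ds .
\]
Gronwall's lemma removes the integral. Since $g$ and $w$ are Lipschitz, $K^{-2}\sum_xw(x)\pi^K(t,x)g$ differs from $\int_Qw(x)\,\pi(t,x)g\,dx$ by at most $C(J(t)+1/K)$. Theorem~\ref{th:hyb}(a) now gives the claim. \qed

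\subsection*{Proof of Proposition~\ref{pr:gap}}

By uniqueness, both solutions are constant in space, and both conserve the total density one. In particular $\alpha_2\le1$. Using $\min\{b,1\}=b-(b-1)^+$, we get
\[
\alpha_1'=c-(\lambda+c)\alpha_1,\qquad U'=c-(\lambda+c)U-c\sum_{b\ge2}(b-1)\nu_b,\qquad\alpha_1(0)=U(0)=0 .
\]
Since $U'(0)=c>0$, the queue has a positive arrival rate at small positive times. It starts with one customer, so $\nu_2(t)>0$ for every $t>0$. Therefore
\[
\alpha_1(t)-U(t)=c\int_0^te^{-(\lambda+c)(t-s)}\sum_{b\ge2}(b-1)\nu_b(s)\,ds>0 . \qed
\]

\end{document}
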